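# Efficient Inference in Predictive Quantile Regressions with Quantile-Varying Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of quantile regression on a nearly integrated predictor assumes that the slope is the same, or asymptotically the same, at all quantiles. This paper removes that assumption. When the slope varies with the quantile, no estimator is uniformly superconsistent, the quantile regression estimator has a new nonstandard limit, and the fully modified $t$-statistic diverges under the null. We construct a confidence interval that is valid in finite samples for every predictor process. In the random-coefficient model it attains the semiparametric efficiency bound, uniformly in the endogeneity of the predictor and in its autoregressive root, from zero through the local-to-unity range. With a nonnegative nearly integrated predictor, it is asymptotically as accurate as if the random slopes had been observed.

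## 1 Introduction

This paper develops limit theory and efficient inference for predictive quantile regressions in which a persistent predictor has different effects at different quantiles. Such differences are the main reason to use quantile regression. A variable may say nothing about the median return and a good deal about the tails (Cenesizoglu and Timmermann, 2008).

The existing theory excludes this case. If the slopes at two quantiles differ and the predictor is nearly integrated, at least one of the two regression errors is nonstationary. Maynard, Shimotsu and Kuriyama (2024), henceforth MSK, point this out and note that Xiao (2009), Lee (2016), Fan and Lee (2019) and Cai, Chen and Liao (2023) all impose a common slope. MSK impose it too when they establish the size of their switching fully modified (FM) test. Their power analysis admits slope variation only of order $o(T^{-1/2})$. Liu, Long, Peng and Yang (2024), Demetrescu, Rodrigues and Taylor (2025) and Hoga (2026) add robustness to persistence and heteroskedasticity. To our knowledge, none of these results covers an error whose scale grows in proportion to a nearly integrated predictor, as it must in the random-coefficient model of Koenker and Xiao (2006).

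We make three contributions. First, we derive the distribution of the quantile regression estimator for every degree of slope variation, allowing serially correlated scores. The common-slope assumption turns out to be essential: with fixed slope variation, the FM test rejects a true null with probability approaching one.

Second, and most importantly, we show that efficient inference in the excluded case is standard normal. We construct a confidence interval whose finite-sample coverage requires only the conditional quantile restriction. In the random-coefficient model it is asymptotically exact and efficient, uniformly over stationary, mildly integrated and local-to-unity predictors. The nonstandard limits that motivate Bonferroni bounds on the autoregressive root (Campbell and Yogo, 2006) disappear once the slope varies and observations are weighted efficiently.

Third, we prove matching power bounds. They give the efficient constant, and the optimal rate for every combination of persistence and slope variation.

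Several earlier results are related. Hansen (1992) obtains root-$T$ rates for least squares under heteroskedastic cointegration, and Chung and Park (2007) let the error variance depend on an integrated process. Nishi (2024) tests for local coefficient randomness in predictive mean regressions. Normal limits without stationarity are known for random-coefficient autoregressions (Berkes, Horváth and Ling, 2009). Our construction builds on exact sign methods (Campbell and Dufour, 1995, 1997; Chernozhukov, Hansen and Jansson, 2009), multiscale sign tests (Dümbgen and Johns, 2004) and efficient weighting (Newey and Powell, 1990; Koenker and Zhao, 1994). The idea of projecting an efficient score over a preliminary confidence set is taken from Chaudhuri and Zivot (2011).

Section 2 presents the model and analyzes the standard estimator. Section 3 constructs the interval and states the main result. Section 4 gives the power bounds, and Section 5 concludes. Proofs are in the appendices.

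Throughout, $\|\cdot\|$ is the Euclidean norm over $t=1,\dots,T$, $I\{\cdot\}$ is the indicator function, $\Phi$ is the standard normal distribution function, and $z_u:=\Phi^{-1}(u)$. Integrals of processes are over $[0,1]$, and $C$ is a generic constant. We write $A_T\gtrsim b_T$ if $b_T/A_T=O_p(1)$, and $\tilde O_p$ for $O_p$ up to a power of $\log T$.

## 2 Predictive Quantile Regression with Varying Slopes

### 2.1 Model and Assumptions

Fix $\tau\in(0,1)$. The parameter of interest is $\gamma_1$ in the following restriction.

**Assumption 1.** The data $(x_t,y_t)$ are adapted to a filtration $\mathcal F_t$, and $\Pr(y_t\le\gamma_0+\gamma_1x_{t-1}\mid\mathcal F_{t-1})=\tau$ for $t=1,\dots,T$.

Define $\psi_t(a,b):=\tau-I\{y_t\le a+bx_{t-1}\}$, $\psi_t:=\psi_t(\gamma_0,\gamma_1)$ and $\omega^2:=\tau(1-\tau)$.

Coverage will require nothing more. To study accuracy, we use the model

$$y_t=\gamma_0+\gamma_1x_{t-1}+g_0(U_t)+\lambda g_1(U_t)|x_{t-1}|,\qquad U_t\sim U(0,1).\tag{1}$$

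**Assumption 2.** Model (1) holds with $\lambda=\lambda_T\in[0,\bar\lambda]$. The functions $g_0,g_1$ are fixed, continuous and strictly increasing, and have Lipschitz derivatives near $\tau$. They satisfy $g_j(\tau)=0$ and $g_j'(\tau)=1$.

The unit derivatives only normalize $\lambda$ and the scale of $y_t$. When $x_t\ge0$, (1) is the random-coefficient model

$$y_t=\gamma_0(U_t)+\gamma_1(U_t)x_{t-1},\qquad \gamma_0(u):=\gamma_0+g_0(u),\quad\gamma_1(u):=\gamma_1+\lambda g_1(u).\tag{2}$$

When $x_t$ takes both signs, the absolute value prevents the quantiles from crossing, as in the local model of MSK. Their analysis requires $\lambda=T^{\kappa-1}$ with $\kappa<1/2$. We allow all values of $\lambda$, including fixed ones.

The conditional density of $y_t$ at its $\tau$-quantile is $1/s_t$, where

$$s_t:=1+\lambda|x_{t-1}|.$$

**Assumption 3.** Either $x_t=\zeta+\xi_t$ for all $t$ or $x_t=|\zeta+\xi_t|$ for all $t$, where $\zeta$ is fixed and

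$$\xi_t=\phi\xi_{t-1}+v_t,\qquad\xi_0=0,\qquad\phi=\phi_T\in[0,1+\bar c/T].$$

The pair $(U_t,v_t)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The law of $v_t$ is fixed, with mean zero, finite fourth moment, and a bounded, continuous, positive density.

The dependence between $U_t$ and $v_t$ is unrestricted and may change with $T$. Assumptions 2 and 3 imply Assumption 1. They allow arbitrary parameter sequences, so limits derived under them are uniform. Define

$$d_k^2:=\sum_{j=0}^{k-1}\phi^{2j}\asymp\min\Big\{k,\frac1{(1-\phi)_+}\Big\},\qquad \nu_k:=\frac{\lambda+1/d_k}{\sqrt k}.$$

Here $d_T$ is the scale of the predictor, and $\nu_T$ will be the optimal rate.

### 2.2 Asymptotic Distribution of the Quantile Regression Estimator

Let $X_t:=x_{t-1}/\sqrt T$ and $\bar X_t:=(1,X_t)'$. For a bounded, continuous, positive function $W$, let $(\hat\gamma_0,\hat\gamma_1)$ minimize $\sum_tW(X_t)\rho_\tau(y_t-a-bx_{t-1})$, where $\rho_\tau(u):=u(\tau-I\{u\le0\})$. The standard estimator has $W=1$. For this estimator we can allow serially correlated scores.

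**Assumption 4.** (a) $\{U_t\}$ is a fixed stationary strong mixing sequence with summable coefficients, and $U_t$ is independent of $(x_0,\dots,x_{t-1})$.

(b) Jointly, $x_{[Tr]}/\sqrt T\Rightarrow X(r)$ and

$$S_T:=T^{-1/2}\sum_tW(X_t)\bar X_t\psi_t\Rightarrow S:=\int W(X)\bar X\,dB_\psi,\qquad \bar X:=(1,X)'.$$

Here $X$ is $J$ or $|J|$, where $J$ is an Ornstein–Uhlenbeck process started at zero and driven by $B_v$, and $(B_\psi,B_v)$ is a nondegenerate Brownian motion.

For $W=1$ and $X=J$, MSK obtain this convergence from their mixing conditions. It also holds for every $W$ under Assumption 3 when $\phi=1+c/T$ and $(U_t,v_t)$ is i.i.d. with a fixed law (Kurtz and Protter, 1991, Theorem 2.2).

**Proposition 1.** *Suppose that Assumptions 2 and 4 hold. Let $\sigma_T:=1+\lambda\sqrt T$, suppose $\lambda\sqrt T/\sigma_T\to\vartheta$, and put $\bar s(X):=1-\vartheta+\vartheta|X|$.*

*(a) If $\vartheta<1$, then*

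$$\frac1{\sigma_T}\begin{pmatrix}\sqrt T(\hat\gamma_0-\gamma_0)\\T(\hat\gamma_1-\gamma_1)\end{pmatrix}\Rightarrow\Big[\int\frac{W(X)}{\bar s(X)}\bar X\bar X'\Big]^{-1}S.$$

*(b) If $\vartheta=1$, then $\hat\gamma_0-\gamma_0=o_p(\lambda)$ and*

$$\frac{\sqrt T}{\lambda}(\hat\gamma_1-\gamma_1)\Rightarrow\frac{\int W(X)X\,dB_\psi}{\int W(X)|X|}.$$

The case $\vartheta=0$, $W=1$ is the limit found by MSK. For fixed $\lambda>0$, the rate falls from $T$ to $\sqrt T$. The predictor is also no longer demeaned in the limit, because the few observations near zero determine the intercept.

Now consider the FM statistic of MSK. Let $W=1$, let $x^\mu_{t-1}$ be the demeaned predictor, and put $Q_T:=\sum_t(x_{t-1}^\mu)^2$. For a candidate root $1+c^*/T$, the statistic is

$$t^+(c^*)=\frac{1}{\hat\omega_\psi(1-\hat\delta^2)^{1/2}}\Big\{\hat fQ_T^{1/2}(\hat\gamma_1-\gamma_1)-\frac{\hat\omega_\psi\hat\delta}{\hat\omega_vQ_T^{1/2}}\Big[\sum_tx^\mu_{t-1}\big(x_t-(1+\tfrac{c^*}T)x_{t-1}\big)-T\hat\lambda_{vv}\Big]\Big\}.$$

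Here $\hat f$ is a kernel estimate of the residual density at zero, and $\hat\omega_\psi,\hat\omega_v,\hat\delta,\hat\lambda_{vv}$ estimate long-run parameters, with $|\hat\delta|<1$.

**Corollary 1.** *Suppose that Assumptions 2–4 hold, $\phi=1+c/T$ and $\lambda\sqrt T\to\infty$. Let $\hat f$ use a continuous nonnegative kernel that is positive at zero, and a bandwidth of exact order $\sigma_TT^{-1/5}$ in probability. If $\hat\omega_\psi$, $1/\hat\omega_v$ and $\hat\lambda_{vv}$ are $O_p(1)$, then $\inf_{|c^*|\le K}|t^+(c^*)|\to_p\infty$ for every $K$.*

The bandwidth is the usual one, namely the residual scale times $T^{-1/5}$. The FM branch of the switching test therefore rejects a true null with probability approaching one, even when $c$ is known.

## 3 Inference

Proposition 1 suggests the remedy. Take $W(X)=(\epsilon^2+X^2)^{-1/2}$ and let $\epsilon\to0$. The limit in part (b) tends to $\int\operatorname{sgn}(X)\,dB_\psi$, which is normal whatever the endogeneity. The sign instrument has been used to gain robustness (Campbell and Dufour, 1995; So and Shin, 1999), and here it turns out to be efficient. The difficulty is to exploit this without knowing $\phi$, $\lambda$ or $\gamma_0$.

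### 3.1 A Screened Score Interval

Choose $\alpha_1,\alpha_2\in(0,1)$. The construction has three steps.

*Step 1: the screen.* Partition the real line into the cells $\{0\}$ and $\pm[2^j,2^{j+1})$, $j\in\mathbb Z$. Let $N_k(B):=\#\{t\le k:x_{t-1}\in B\}$ and

$$G_\alpha(N):=\sum_{i\ge0:\,2^i\le N}\Big(2^i\log\frac{6T}{2^i\alpha}\Big)^{1/2}\le C\Big(N\log\frac{6T}{N\alpha}\Big)^{1/2}.\tag{3}$$

Let $\mathcal G$ be the set of $(a,b)$ such that, for every cell $B$,

$$\Big|\sum_{t\le T:\,x_{t-1}\in B}\psi_t(a,b)\Big|\le G_{\alpha_1}(N_T(B)).\tag{4}$$

*Step 2: the weights.* Let $n:=[T/(\log T)^3]$. Apply the screen to the first $n$ observations and the positive cells only, with $1/T$ in place of $\alpha_1$ and $\tau\pm T^{-1/8}$ in place of $\tau$. Let $(\hat a_\pm,\hat b_\pm)$ be any measurably chosen pairs that pass. Put

$$\hat\lambda:=\max\{\hat b_+-\hat b_-,0\}/(\hat a_+-\hat a_-),$$

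with $\hat\lambda:=0$ if the pairs do not exist or the denominator is not positive. For $l\ge0$, let $w_t(l):=1/(1+l|x_{t-1}|)$ and

$$\bar x_k(l):=\frac{\sum_{t\le k}w_t(l)^2x_{t-1}}{\sum_{t\le k}w_t(l)^2},\qquad\mathcal I_k(l):=\sum_{t\le k}w_t(l)^2\{x_{t-1}-\bar x_k(l)\}^2.$$

Define

$$\tilde r_t:=\frac{w_t(\hat\lambda)\{x_{t-1}-\bar x_n(\hat\lambda)\}}{\{T\mathcal I_n(\hat\lambda)/n\}^{1/2}},\qquad\hat r_t:=\tilde r_t\,I\{t>n,\ |\tilde r_t|\le T^{-1/5}\},$$

with $\hat r_t:=0$ if $\tilde r_t$ is undefined. The weights $\hat r_t$ are predictable.

*Step 3: inversion.* Define

$$M(a,b):=\omega^{-1}\sum_t\hat r_t\psi_t(a,b)\cdot I\big\{|\|\hat r\|^2-1|\le1/\log T\big\}.$$

Let $q_T$ be the smallest $q\ge0$ such that

$$\Pr\Big(\omega^{-1}\sum_tr_t\psi_t>q,\ |\|r\|^2-1|\le1/\log T\Big)\le\alpha_2/2\tag{5}$$

under every law in Assumption 1 and for every predictable $r$ with $\max_t|r_t|\le T^{-1/5}$. The conditional law of $\psi_t$ is known, so $q_T$ depends only on $(T,\tau,\alpha_2)$. The worst case in (5) is the value of a dynamic program whose states are the partial sums of $r_t\psi_t$ and $r_t^2$.

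The interval is $\mathrm{CI}:=[\underline\gamma_1,\overline\gamma_1]$, where

$$\underline\gamma_1:=\inf\{b:(a,b)\in\mathcal G,\ M(a,b)\le q_T\},\qquad\overline\gamma_1:=\sup\{b:(a,b)\in\mathcal G,\ M(a,b)\ge-q_T\}.$$

**Proposition 2.** *Under Assumption 1 alone, for every $T\ge3$, we have $\Pr(\gamma_1\notin\mathrm{CI})\le\alpha_1+\alpha_2$. Each of $\Pr(\underline\gamma_1>\gamma_1)$ and $\Pr(\overline\gamma_1<\gamma_1)$ is at most $\alpha_1+\alpha_2/2$.*

### 3.2 Uniform Efficiency

Our benchmark is the standard error of quantile regression with the true optimal weights,

$$\mathrm{se}_T:=\omega\,\mathcal I_T(\lambda)^{-1/2}.$$

The following proposition is the main result.

**Proposition 3.** *Suppose that Assumptions 2 and 3 hold, $\alpha_1\ge1/T$ and $\alpha_2\to\alpha\in(0,1)$.*

*(a) $\sup_{b\in\mathrm{CI}}|b-\gamma_1|=O_p\big(\nu_T\sqrt{\log(e/\alpha_1)}\big)$.*

*(b) Suppose that, for some $\eta>0$,*

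$$\max\{(1-\phi)T,\ \lambda\sqrt T\}\ge T^\eta.\tag{6}$$

*Then $Z_T:=M(\gamma_0,\gamma_1)\Rightarrow N(0,1)$, and*

$$\underline\gamma_1\ge\gamma_1+\mathrm{se}_T\{Z_T-z_{1-\alpha/2}-o_p(1)\},\qquad\overline\gamma_1\le\gamma_1+\mathrm{se}_T\{Z_T+z_{1-\alpha/2}+o_p(1)\}.$$

*(c) If in addition $\lambda d_T\ge T^\eta$, then*

$$\mathrm{se}_T=\frac{\lambda\omega}{\sqrt T}\{1+o_p(1)\},\qquad Z_T=\frac1{\omega\sqrt T}\sum_t\operatorname{sgn}(x_{t-1})\psi_t+o_p(1).$$

For fixed $\lambda>0$, condition (6) places no restriction on $\phi$. It fails only when the predictor is close to integrated and the slope is close to constant, which is the case studied in the existing literature. Proposition 2 and part (a) still apply there.

Part (c) has a simple meaning in model (2). If the i.i.d. slopes $\gamma_1(U_t)$ were observed, their sample $\tau$-quantile would be $\gamma_1+\lambda T^{-1}\sum_t\psi_t+o_p(\lambda/\sqrt T)$, with standard error $\lambda\omega/\sqrt T$. A persistent predictor lets us match this infeasible estimator.

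## 4 Power Bounds under Quantile-Varying Slopes

Call $L_T$ a lower confidence bound of level $\alpha'$ if $\Pr(L_T>\gamma_1)\le\alpha'+o(1)$ uniformly over the laws in Assumption 1. Then $\Pr(L_T>b)$ is the power of the associated one-sided test of the false value $b<\gamma_1$. Upper bounds are treated symmetrically.

**Proposition 4.** *Let $L_T$ be any lower confidence bound of level $\alpha'$, and suppose that Assumption 2 holds.*

*(a) Under Assumption 3, $\lim_{h\downarrow0}\limsup_T\Pr(L_T>\gamma_1-h\nu_T)\le\alpha'$.*

*(b) Under Assumption 3 and (6), for every $h>0$,*

$$\limsup_T\Pr(L_T>\gamma_1-h\,\mathrm{se}_T)\le\Phi(h-z_{1-\alpha'}).$$

*(c) Let $x_t\ge0$ be any adapted process, let $U_t$ be independent of $\mathcal F_{t-1}$, and let $\lambda>0$. For every $h$ and all large $T$, there is another model of the form (2) whose slope at $\tau$ is $\gamma_1+h\lambda/\sqrt T$, and whose law is within $C|h|$ of the original in total variation. The conditional law of $x_t$ given $y_t$ and the past data is the same in both models.*

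By part (a), the rate $\nu_T$ that the interval attains with fixed $\alpha_1$ is optimal for all $(\phi,\lambda)$. With a near unit root and $\lambda=T^{\kappa-1}$, it is $T^{-1}$ for $\kappa\le1/2$ and $T^{\kappa-3/2}$ for $\kappa\ge1/2$. Part (c) shows that superconsistency is lost even if all quantiles are known to be linear and the predictor is strictly exogenous.

Combining Propositions 2, 3(b) and 4(b) gives the following.

**Corollary 2.** *Take $\alpha_1=1/T$ and $\alpha_2=\alpha-1/T>0$. Then $\mathrm{CI}$ has coverage at least $1-\alpha$ under Assumption 1. Under Assumptions 2 and 3 with fixed $\lambda>0$, its coverage tends to $1-\alpha$, and both endpoints attain the bound in Proposition 4(b) with $\alpha'=\alpha/2$. These limits are uniform over $\phi\in[0,1+\bar c/T]$ and over the dependence between $U_t$ and $v_t$.*

## 5 Conclusion

Slope variation across quantiles destroys superconsistency and invalidates the FM test. It also makes efficient inference standard normal at every degree of persistence considered here, and this efficiency is compatible with finite-sample coverage for arbitrary predictors.

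The results concern a single predictor. Propositions 2–4 condition on past returns as well as past predictors, so, unlike Proposition 1, they exclude serially correlated scores. We report no simulations, and the tuning constants were chosen to keep the proofs short. Proposition 2 holds for any predictable weights bounded by $T^{-1/5}$, so Step 2 can be refined for applications without affecting coverage.

## Appendix A Proofs

Under Assumption 2, $u_t:=y_t-\gamma_0-\gamma_1x_{t-1}=s_tg^{(t)}(U_t)$, where $g^{(t)}$ is a convex combination of $g_0$ and $g_1$ determined by $x_{t-1}$. Hence, for all real $p$,

$$I\{u_t\le s_tp\}=I\{U_t\le\tau+\pi_t(p)\},\qquad|\pi_t(p)|\le C|p|,\qquad|\pi_t(p)-p|\le Cp^2.\tag{7}$$

For small $p$ this follows from smoothness, and for other $p$ from $|\pi_t|\le1$.

### A.1 Proof of Proposition 1

Let $\delta=\delta_T\to0$ with $\delta\ge T^{-1/2}$. Place mass $1/(T\delta)$ at each point $(t/T,(U_t-\tau)/\delta)$. The expected mass of a bounded rectangle tends to its area. If $a_j$ are the mixing coefficients, the variance of this mass is at most

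$$C(T\delta^2)^{-1}\sum_{j\ge0}\min(\delta,a_j)\to0.$$

The random measure therefore converges vaguely in probability to Lebesgue measure on $[0,1]\times\mathbb R$. Call this fact (L).

The normalized estimator $\hat\theta:=\sigma_T^{-1}(\sqrt T(\hat\gamma_0-\gamma_0),T(\hat\gamma_1-\gamma_1))'$ minimizes the convex function

$$\Psi_T(\theta):=-\theta'S_T+T^{-1/2}\sum_tW(X_t)H(\sqrt Tu_t/\sigma_T,\ \theta'\bar X_t),$$

where $\theta=(\theta_0,\theta_1)'$ and $H(u,e):=\int_0^e(I\{u\le s\}-I\{u\le0\})ds$. The function $H$ is nonnegative, is continuous except at $u=0$, vanishes for $|u|>|e|$, and satisfies $\int_{\mathbb R}H(u,e)du=e^2/2$.

Let $\chi_\mu(X):=\min\{(|X|/\mu-1)_+,1\}$. Define $\Psi_T^\mu\le\Psi_T$ by multiplying each term $H$ by $\chi_\mu(X_t)$. Where $|X_t|$ is bounded and at least $\mu$, only bounded values of $E_t:=\sqrt T(U_t-\tau)$ contribute, and for these $\sqrt Tu_t/\sigma_T=\bar s(X_t)E_t+o(1)$ uniformly. Thus (L) with $\delta=T^{-1/2}$ and the continuity of $X$ give

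$$\Psi_T^\mu(\theta)\Rightarrow\Psi^\mu(\theta):=-\theta'S+\frac12\int\chi_\mu(X)W(X)\frac{(\theta'\bar X)^2}{\bar s(X)}.$$

By convexity, the convergence is locally uniform in $\theta$. As $\mu\downarrow0$, $\Psi^\mu$ increases to a limit $\Psi$, possibly infinite. Conditioning on $x_{t-1}$ and using (7),

$$E\{\Psi_T(\theta)-\Psi_T^\mu(\theta)\}\le\frac CT\sum_tE\Big[I\{|X_t|\le2\mu\}(\theta'\bar X_t)^2\frac{\sigma_T}{s_t}\Big].\tag{8}$$

If $\vartheta<1$, then $\sigma_T/s_t$ is bounded, so (8) vanishes as $T\to\infty$ and then $\mu\to0$. Hence $\Psi_T\Rightarrow\Psi$, and part (a) follows from the convergence of minimizers of convex functions (Knight, 1989, Lemma A).

Let $\vartheta=1$. When $\theta_0=0$, (8) is $O(\mu)$, so $\Psi_T\Rightarrow\Psi$ locally uniformly on that line. The local time of $J$ is continuous and positive at zero. The occupation formula therefore gives $\int|X|^{-1}=\infty$ almost surely, and so $\Psi(\theta)=\infty$ whenever $\theta_0\ne0$. The unique minimizer of $\Psi$ is $\theta^*=(0,S_2/\int W(X)|X|)'$.

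Let $\theta_T^*\Rightarrow\theta^*$ be its sample analogue. If $\hat\theta$ is farther than $\epsilon$ from $\theta^*_T$, convexity gives a point at distance $\epsilon$ from $\theta_T^*$ at which $\Psi_T^\mu\le\Psi_T\le\Psi_T(\theta_T^*)$. The upper limit of the probability of this event is at most

$$\Pr\Big(\min_{|\theta-\theta^*|=\epsilon}\Psi^\mu(\theta)\le\Psi(\theta^*)\Big).$$

This tends to zero as $\mu\downarrow0$, by monotonicity and compactness, which proves part (b). ∎

### A.2 Proof of Corollary 1

We have $2\sum_t x_{t-1}\Delta x_t=x_T^2-x_0^2-\sum_t(\Delta x_t)^2=O_p(T)$. The correction term inside the braces of $t^+(c^*)$ is therefore $O_p(1)$, uniformly in $|c^*|\le K$. The other term is

$$(\sigma_T\hat f)\cdot(Q_T^{1/2}/T)\cdot\{T(\hat\gamma_1-\gamma_1)/\sigma_T\}.$$

The last two factors have almost surely nonzero limits, since $\int X\,dB_\psi$ is nondegenerate normal given $B_v$. It remains to show that $\sigma_T\hat f\to_p\infty$.

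Put $\delta=T^{-1/5}$. By Proposition 1, the residuals differ from $u_t$ by $O_p(\sigma_T/\sqrt T)=o_p(\sigma_T\delta)$, uniformly in $t$. For small $\epsilon>0$, with probability arbitrarily close to one,

$$\sigma_T\hat f\ge\frac\epsilon{T\delta}\sum_t\chi_\mu(X_t)I\{|u_t|\le\epsilon\sigma_T\delta\}\quad\text{for all }\mu.$$

By (L), the right side converges in distribution to $2\epsilon^2\int\chi_\mu(X)/|X|$, which diverges as $\mu\downarrow0$. ∎

### A.3 Proof of Proposition 2

Using auxiliary randomization, draw $U_t$ uniformly from $(0,\tau]$ if $y_t\le\gamma_0+\gamma_1x_{t-1}$, and from $(\tau,1)$ otherwise. Then $U_t$ is uniform and independent of the past, so Lemma 2 gives $\Pr((\gamma_0,\gamma_1)\notin\mathcal G)\le\alpha_1$.

When $(\gamma_0,\gamma_1)\in\mathcal G$, the event $\underline\gamma_1>\gamma_1$ requires $M(\gamma_0,\gamma_1)>q_T$, and $\overline\gamma_1<\gamma_1$ requires $M(\gamma_0,\gamma_1)<-q_T$. Applying (5) to $\hat r$ and $-\hat r$ completes the proof. ∎

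### A.4 Proof of Proposition 3

Part (a) is Lemma 3 with $k=T$. For part (b), put $D:=\lambda d_T$ and

$$p_t(a,b):=\{a-\gamma_0+(b-\gamma_1)x_{t-1}\}/s_t.$$

*Localization.* Lemma 1(a) gives

$$E\sum_ts_t^{-2}\le\frac{CT}{1+D},\qquad E\sum_t\frac{x_{t-1}^2}{s_t^2}\le CT\min\{d_T^2,\lambda^{-2}\}\le C\nu_T^{-2}.\tag{9}$$

Together with Lemma 3, this yields

$$\sup_{\mathcal G}\|p(a,b)\|=O_p(\log T).\tag{10}$$

*Linearization.* We next show that

$$\sup_{\mathcal G}\Big|\sum_t\hat r_t\{\psi_t(a,b)-\psi_t+p_t(a,b)\}\Big|=o_p(1).\tag{11}$$

We treat the positive and negative parts of $\hat r$ separately, so suppose $\hat r_t\ge0$. By Lemmas 1, 3 and 4, with probability approaching one, $\max_t|x_{t-1}|\le T$, $\|\hat r\|\le2$, and every point of $\mathcal G$ is within distance one of the truth and has $\|p\|\le(\log T)^2$. We work on this event.

Take a grid of mesh $T^{-3}$ near the truth. For $(a,b)\in\mathcal G$ and the nearest grid point $(a',b')$, the lines $(a'\pm1/T,b')$ bracket the line $(a,b)$ at every $x_{t-1}$. Passing to a bracket changes each $p_t$ by at most $2/T$, and so changes $\sum_t\hat r_tp_t$ by $O(T^{-1/2})$. By monotonicity, it suffices to bound the sum in (11) at these brackets, which belong to a nonrandom set of $O(T^6)$ lines.

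For a fixed line, (7) shows that the sum is the terminal value of a martingale plus a term of size at most $CT^{-1/5}\|p\|^2=o(1)$. The martingale has increments bounded by $T^{-1/5}$. At a bracket, its predictable variation is at most

$$C\sum_t\hat r_t^2|p_t|\le CT^{-1/5}\|\hat r\|\|p\|\le T^{-1/6}$$

for large $T$. By Freedman's (1975) inequality, a martingale with increments bounded by $K$ has absolute value at least $x$ and predictable variation at most $v$ with probability at most $2\exp\{-x^2/(2v+2Kx)\}$. With $x=T^{-1/20}$, this is at most $2\exp(-T^{1/15}/4)$. A union bound proves (11).

*Elimination of the intercept.* Let

$$r_t^*:=\{x_{t-1}-\bar x_T(\lambda)\}\big/\{s_t\mathcal I_T(\lambda)^{1/2}\}.$$

Then $\|r^*\|=1$ and $\sum_t r_t^*/s_t=0$, so $\sum_tr_t^*p_t(a,b)=(b-\gamma_1)\mathcal I_T(\lambda)^{1/2}$ exactly. Lemma 4 gives $\|\hat r-r^*\|=O_p((\log T)^{-3/2})$. The indicator in $M$ therefore equals one with probability approaching one. By (10), (11) and the Cauchy–Schwarz inequality,

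$$\sup_{\mathcal G}\big|M(a,b)-Z_T+(b-\gamma_1)/\mathrm{se}_T\big|=o_p(1).\tag{12}$$

Since $\hat r$ is predictable, $\|\hat r\|\to_p1$ and $\max_t|\hat r_t|\to0$, the martingale central limit theorem gives $Z_T\Rightarrow N(0,1)$.

*The critical value.* Take any sequence of laws and weights allowed in (5). Stop the weights just before their sum of squares would exceed $1+1/\log T$. Then append independent scores, with weights at most $T^{-1/5}$, until the sum of squares equals that value. The resulting normalized sum is asymptotically $N(0,1)$.

On the event $|\|r\|^2-1|\le1/\log T$, nothing was removed, and the appended part has conditional variance at most $2/\log T$. The left side of (5) thus has upper limit at most $1-\Phi(q)$. Hence $\limsup q_T\le z_{1-\alpha/2}$, which together with (12) proves part (b).

Part (c) follows from the last statement of Lemma 4, because $\sum_te_t\psi_t\to_p0$ whenever $e$ is predictable and $\|e\|\to_p0$. ∎

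### A.5 Proof of Proposition 4

Let $P$ be the law of the data. Fix a nonrandom line $(a,b)$, and let $A_t:=I\{y_t\le a+bx_{t-1}\}$. By (7), its conditional mean is $\tau+\pi_t$, where $\pi_t:=\pi_t(p_t(a,b))$.

Define $P'$ by giving $A_t$ conditional mean $\tau$ and retaining the conditional law of $(y_t,x_t)$ given $A_t$ and the past data. On $P$-null conditioning events, choose any law compatible with $A_t$. Then $P'$ satisfies Assumption 1 with coefficients $(a,b)$. Its absolutely continuous part has density

$$\Lambda=\prod_t\Big\{1-\frac{\pi_t(A_t-\tau-\pi_t)}{(\tau+\pi_t)(1-\tau-\pi_t)}\Big\}$$

on the event that $0<\tau+\pi_t<1$ for all $t$.

For part (a), take $(a,b)=(\gamma_0,\gamma_1-h\nu_T)$. By the chain rule, (7) and (9),

$$\mathrm{KL}(P\|P')\le\omega^{-2}E\sum_t\pi_t^2\le Ch^2.$$

Pinsker's inequality gives $P(L_T>b)\le\alpha'+Ch+o(1)$.

For part (b), take $x^\circ$, $\mathcal I^\circ$ and $r^\circ$ from Lemma 4. Set $b=\gamma_1-h\omega/\sqrt{\mathcal I^\circ}$ and $a=\gamma_0-(b-\gamma_1)x^\circ$, so that $p_t=-h\omega r_t^\circ$. The fractions in $\Lambda$ are martingale differences. Their maximum tends to zero, and the sum of their conditional variances tends to $h^2$, in probability. The martingale central limit theorem and a Taylor expansion give $\log\Lambda\Rightarrow N(-h^2/2,h^2)$ under $P$. For any $K>0$,

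$$P(L_T>b)\le KP'(L_T>b)+E(1-K\Lambda)_++o(1).$$

With $K=\exp(hz_{1-\alpha'}-h^2/2)$, the upper limit of the right side is at most $\Phi(h-z_{1-\alpha'})$. This bound is continuous in $h$, and $\mathcal I_T(\lambda)/\mathcal I^\circ\to_p1$, so part (b) follows.

For part (c), let $\beta$ be a smooth function with $\beta(\tau)=1$ and $\beta'(\tau)=0$, supported in an interval where $g_0'$ and $g_1'$ are Lipschitz and at least $1/2$. Replace $\gamma_1(u)$ by $\gamma_1(u)+h\lambda T^{-1/2}\beta(u)$, which is increasing for large $T$. The conditional quantile function of $u_t/s_t$ becomes

$$g^{(t)}(u)+hT^{-1/2}(\lambda x_{t-1}/s_t)\beta(u),\qquad 0\le\lambda x_{t-1}/s_t\le1.$$

The derivative and the inverse of this function each change by $O(|h|/\sqrt T)$, uniformly in $x_{t-1}$. The conditional likelihood ratio is therefore $1+O(|h|/\sqrt T)$, and each observation contributes at most $Ch^2/T$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give the result. ∎

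## Appendix B Auxiliary Results

The first lemma controls the time that the predictor spends near zero, uniformly in $\phi$.

**Lemma 1.** *Suppose that Assumption 3 holds, and let $k=k_T\to\infty$ with $k\le T$.*

*(a) For $1\le t\le T$, both $\xi_t$ and $x_t$ have fourth moment at most $Cd_t^4$ and density at most $C/d_t$. Moreover, $\sum_{t\le k}1/d_t\le Ck/d_k$.*

*(b) If $m/d_k\to0$ and $km/d_k\to\infty$, then $N_k([m,2m))\gtrsim km/d_k$.*

*Proof.* The moment bound is Rosenthal's inequality. If independent variables have densities bounded by $K$, a linear combination with unit coefficient norm has density at most $\sqrt2K$ (Rudelson and Vershynin, 2015, Theorem 1.2). Finally, $d_k\le Cd_t\sqrt{k/t}$ for $t\le k$. This proves (a).

For (b), it suffices to treat $x_t=\zeta+\xi_t$. Let $f$ be the density of $v_t$ and let $Y:=[m,2m)-\zeta$. For $y\in Y$, put $z_t:=\phi\xi_{t-1}-y$ and $A(y):=\sum_{t<k}f(-z_t)$. We claim that, along every sequence $y=y_T\in Y$,

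$$A(y)\gtrsim k/d_k.\tag{13}$$

We may pass to subsequences. If $d_k$ is bounded, so is $Ez_t^2$, and (13) follows from Markov's inequality and the positivity of $f$. Suppose then that $d_k\to\infty$, so that $|y|=o(d_k)$.

We use a discrete Tanaka formula. Let $\mathcal L(z):=E|z+v_1|-|z|$. Since $0\le|z+v|-|z|-\operatorname{sgn}(z)v\le2(|v|-|z|)_+$, we have $0\le\mathcal L(z)\le C(1+|z|)^{-3}$. Write

$$|\xi_t-y|=|z_t|+\mathcal L(z_t)+\Delta R_t,$$

where $R_t$ is a martingale. The conditional variance of $\Delta R_t-\operatorname{sgn}(z_t)v_t$ is at most $C(1+|z_t|)^{-2}$.

By (a) and $\Pr(|v_t|\le1)>0$, the expected number of $z_t$ in any unit interval is at most $Ck/d_k$. These conditional variances therefore have expected sum $o(k)$, and $R_{[kr]}/\sqrt k$ converges to a Brownian motion by the martingale functional central limit theorem.

The triangle inequality gives $|z_t|\le|\xi_{t-1}-y|-(1-\phi)|\xi_{t-1}|+2(1-\phi)_+|y|$. Summing over $t$,

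$$\sum_{t<k}\mathcal L(z_t)\ge\max_{j<k}\Big\{(1-\phi)\sum_{t\le j}|\xi_{t-1}|-R_j\Big\}-|y|\{1+2k(1-\phi)_+\}.$$

The last term is $o(k/d_k)$. The maximum is $\gtrsim k/d_k$ in each of the following two cases.

* If $k/d_k^2\to\infty$, then $1-\phi\asymp d_k^{-2}$. Part (a) gives $\sum_{t<k}|\xi_{t-1}|\gtrsim kd_k$, while $R_{k-1}=O_p(\sqrt k)=o_p(k/d_k)$.
* If $k/d_k^2$ is bounded, then $k/d_k\asymp\sqrt k$. Restrict the maximum to $j\le\delta k$. The negative part of the drift has expected maximum at most $C\delta^{3/2}\sqrt k$, and $\max_{j\le\delta k}(-R_j)/\sqrt{\delta k}$ has a half-normal limit. For small $\delta$, the maximum exceeds $\delta\sqrt k$ with probability close to one.

The terms $\mathcal L(z_t)$ with $|z_t|>K$ have expected sum at most $Ck/(d_kK^2)$. On $|z|\le K$, $\mathcal L(z)$ is bounded by a multiple of $f(-z)$. Taking $K$ large proves (13).

Because (13) holds along every sequence, it is uniform in $y\in Y$. Markov's inequality, applied to the measure of the set on which $A(y)$ is small, gives $\int_YA(y)dy\gtrsim km/d_k$. This integral is the compensator of $\#\{1\le t<k:\xi_t\in Y\}$. The difference between the two has variance at most $Ckm/d_k=o((km/d_k)^2)$, which proves (b). ∎

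The next lemma gives sign bounds that hold simultaneously in all cells, whatever the predictor process.

**Lemma 2.** *Let $x_t$ and $U_t$ be adapted, with $U_t$ uniform and independent of $\mathcal F_{t-1}$. With probability at least $1-\alpha$, for all $k\le T$, all cells $B$ and all $u\in[0,1]$,*

$$\Big|\sum_{t\le k:\,x_{t-1}\in B}(u-I\{U_t\le u\})\Big|\le G_\alpha(N_k(B)).$$

*Proof.* For an i.i.d. uniform sequence, let $K_j$ be $j$ times the Kolmogorov distance based on the first $j$ terms. Massart (1990) shows that $\Pr(K_N^2/N>s)\le2e^{-2s}$, so $E\exp(K_N^2/N)\le3$. Since $K_j$ is a submartingale, Doob's inequality gives

$$\Pr\big(\max_{j\le N}K_j>\sqrt{Ns}\big)\le3e^{-s}.$$

Call the visits numbered $2^i,\dots,2^{i+1}-1$ to a cell its $i$th stage. Visits are predictable. Given that a stage opens, its values of $U_t$ are therefore i.i.d. uniform, once we pad them with fresh uniforms if the sample ends first.

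Say that the stage fails if its maximal $K_j$ exceeds the $i$th term of the sum in (3). Given that it opens, this has probability at most $\alpha2^i/(2T)$. The sum of $2^i$ over all opened stages is at most $2\sum_BN_T(B)=2T$. The expected number of failures is thus at most $\alpha$. If no stage fails, adding the bounds over stages gives the result. ∎

**Lemma 3.** *Suppose that Assumptions 2 and 3 hold. Let $k\in\{n,T\}$, $\alpha\in[1/T,1)$ and $u\in\{\tau,\tau\pm T^{-1/8}\}$. Consider the pairs $(a,b)$ that pass the screen on the positive cells, with $k$ observations, quantile level $u$ and threshold $G_\alpha$. Uniformly over these pairs,*

$$b-\gamma_1(u)=O_p\Big(\nu_k\sqrt{\log\frac{eT}{k\alpha}}\Big),\qquad a-\gamma_0(u)=O_p\Big(\sqrt{\frac{1+\lambda d_k}k}\,\log T\Big).$$

*Proof.* For $x>0$, the conditional $u$-quantile is $\gamma_0(u)+\gamma_1(u)x$. Let $\Delta(x)$ be the difference between $a+bx$ and this line. Take any $\delta=\delta_T\to0$ with $\delta\ge1/\log T$, and work on the event of Lemma 2 at level $\delta$.

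For a cell $B=[m,2m)$ with $N:=N_k(B)$, put $\epsilon_B:=\{G_\alpha(N)+G_\delta(N)\}/N$. If $\epsilon_B$ is small, then

$$\min_{m\le x\le2m}|\Delta(x)|\le4\epsilon_B(1+2\lambda m).\tag{14}$$

Indeed, otherwise $\Delta$ has one sign on $B$, say positive. The line $a+bx$ then lies above the $(u+2\epsilon_B)$-quantile on $B$. By Lemma 2, the number of observations in $B$ on or below it is at least $N(u+2\epsilon_B)-G_\delta(N)>Nu+G_\alpha(N)$, so the pair fails the screen.

Let $m$ be a power of two with $m\asymp\delta d_k$, and put $L:=\log\{eT/(k\alpha)\}$. By Lemma 1(b), the cells $[m,2m)$ and $[4m,8m)$ each have $N\gtrsim k\delta$. By (3), both have $\epsilon_B=O_p(\delta^{-1}\sqrt{L/k})$. Applying (14) to these two separated cells gives

$$b-\gamma_1(u)=O_p(\delta^{-2}\nu_k\sqrt L).$$

Since $\delta$ may tend to zero arbitrarily slowly, the first claim follows.

Now take $m\asymp d_k/\{(1+\lambda d_k)\log T\}$. Lemma 1(b) applies because $\lambda d_k\le C\sqrt k$, and it gives $\epsilon_B=O_p(\{(1+\lambda d_k)/k\}^{1/2}\log T)$. Moreover, $\lambda m\le C$ and $m|b-\gamma_1(u)|=O_p(k^{-1/2})$. The second claim follows from (14). ∎

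The last lemma shows that the efficient weights $r^*$ of Section A.4, which depend on the whole sample, can be forecast from a vanishing fraction of it.

**Lemma 4.** *Under Assumptions 2 and 3 and condition (6),*

$$\|\hat r-r^*\|=O_p((\log T)^{-3/2}).$$

*There are nonrandom $x^\circ$ and $\mathcal I^\circ$ such that $\mathcal I_T(\lambda)/\mathcal I^\circ\to_p1$, and $r^\circ_t:=(x_{t-1}-x^\circ)/(s_t\sqrt{\mathcal I^\circ})$ satisfies $\|r^\circ\|\to_p1$ and $\max_t|r_t^\circ|\to_p0$. If $\lambda d_T\ge T^\eta$, then $\mathcal I^\circ=T/\lambda^2$ and $\|\hat r-\operatorname{sgn}(x)/\sqrt T\|\to_p0$.*

*Proof.* Assume $\eta\le1/4$ without loss of generality. Put $\iota:=\eta/20$, $d:=d_T$ and $D:=\lambda d$. The ratios $T/n$ and $d/d_n$ are bounded by powers of $\log T$.

By Lemma 2, the true quantile lines pass the screens of Step 2 with probability at least $1-1/T$. By Lemma 3, the errors in $\hat a_\pm$ are $\tilde O_p(T^{-1/4})$, and those in $\hat b_\pm$ are $\tilde O_p(\nu_T)$. Since $g_0'$ and $g_1'$ are Lipschitz near $\tau$,

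$$\hat\lambda-\lambda=\tilde O_p\{T^{-1/8}(\lambda+1/d)\}.\tag{15}$$

Below, $k\in\{n,T\}$ and $l\in\{\lambda,\hat\lambda\}$. We will show that

$$\|\tilde r-r^\circ\|+\|r^*-r^\circ\|=\tilde O_p(T^{-\iota/2}),\quad\max_t(|\tilde r_t|+|r_t^\circ|)=o_p(T^{-1/5}),\quad\sum_{t\le n}(r_t^\circ)^2=O_p(n/T).\tag{16}$$

Given (16), the truncation in $\hat r$ is inactive with probability approaching one, and dropping the first $n$ weights costs $O_p((\log T)^{-3/2})$ in norm. By passing to subsequences, it suffices to consider two cases.

*Case 1: $D\ge T^\iota$.* Take $x^\circ=0$ and $\mathcal I^\circ=T/\lambda^2$. By (15), $l/\lambda$ and all the products $s_tw_t(l)$ lie in $[1/2,2]$ with probability approaching one. Lemma 1(a), with the range of $x$ split at $|x|=d$, gives $\sum_{t\le k}w_t(l)=\tilde O_p(T/D)$. Lemma 1(b) with $m=1/\lambda$ gives $\sum_{t\le k}w_t(l)^2\gtrsim k/D$. Hence

$$l|\bar x_k(l)|\le\frac{\sum_{t\le k}w_t(l)}{\sum_{t\le k}w_t(l)^2}=\tilde O_p(1).$$

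Now use the identity

$$l\,w_t(l)(x_{t-1}-\bar x)=\operatorname{sgn}(x_{t-1})-w_t(l)\{\operatorname{sgn}(x_{t-1})+l\bar x\},$$

with $\bar x=\bar x_k(l)$ or $\bar x=0$. By (9), the last term has norm $\tilde O_p(\sqrt{T/D})$, and its largest entry is $\tilde O_p(1)$. It follows that $l^2\mathcal I_k(l)=k\{1+\tilde O_p(D^{-1/2})\}$. Each of $\tilde r$, $r^*$ and $r^\circ$ is thus within $\tilde O_p(D^{-1/2})$ of $\operatorname{sgn}(x)/\sqrt T$ in norm, with largest entry $\tilde O_p(T^{-1/2})$. This proves (16) and the remaining claims in this case.

*Case 2: $D<T^\iota$.* Condition (6) now forces $d^2\le T^{1-\eta}$, and so $1-\phi\asymp d^{-2}$. In this case write $X_t:=x_{t-1}/d$, and let $X$ have the corresponding stationary law. It has uniformly bounded density and fourth moment. For $j=0,1,2$, put

$$F_j(X):=\frac{X^j}{(1+D|X|)^2},\qquad\mu_j:=EF_j(X).$$

These functions satisfy $|F_j(X)-F_j(X')|\le CT^\iota(1+|X|+|X'|)|X-X'|$.

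Replacing one innovation by an independent copy changes $\sum_{t\le k}F_j(X_t)$ by at most $CT^\iota\sum_i\phi^i/d\le CT^\iota d$ in $L^2$. By the Efron–Stein inequality, $k^{-1}\sum_{t\le k}F_j(X_t)$ has standard deviation at most $CT^\iota d/\sqrt k$. Coupling with the stationary process shows that its bias is at most $CT^\iota d^2/k$. Also, by (15),

$$|w_t(\hat\lambda)-w_t(\lambda)|\le\tilde O_p(T^{\iota-1/8})|X_t|.$$

With $e_T:=T^{\iota-\eta/2}$, we conclude that

$$k^{-1}\sum_{t\le k}w_t(l)^2X_t^j=\mu_j+\tilde O_p(e_T).\tag{17}$$

Let $X^\circ:=\mu_1/\mu_0$ and $V:=\mu_2-\mu_1^2/\mu_0=\min_zE\{(X-z)^2/(1+D|X|)^2\}$. The density and moment bounds give $1/\mu_0+1/V\le CT^{2\iota}$ and $|X^\circ|\le(\mu_2/\mu_0)^{1/2}\le CT^\iota$. Take $x^\circ=dX^\circ$ and $\mathcal I^\circ=Td^2V$. Then (17) yields

$$\frac{\bar x_k(l)}d-X^\circ=\tilde O_p(e_TT^{3\iota}),\qquad\frac{\mathcal I_k(l)}{kd^2V}=1+\tilde O_p(e_TT^{4\iota}),\qquad\frac Tk\sum_{t\le k}(r_t^\circ)^2=1+\tilde O_p(e_TT^{4\iota}).$$

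Replace the weight, the center and the normalization in turn, and use $\sum_tX_t^4=O_p(T)$. This gives

$$\|\tilde r-r^\circ\|+\|r^*-r^\circ\|=\tilde O_p(e_TT^{4\iota})=\tilde O_p(T^{-\eta/4}).$$

Finally, $\max_t|X_t|=O_p(T^{1/4})$, so the largest entries of $\tilde r$ and $r^\circ$ are $O_p(T^{\iota-1/4})=o_p(T^{-1/5})$. This proves (16) and the remaining claims. ∎
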